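# Response strategies on networks: how many spins does it take to find an equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the response-strategy approach to games on networks, a correlation device is fixed without reference to the payoffs, and the $N$ players must find equilibrium responses to its signals. We ask how large the device must be for this to be computationally feasible in general asymmetric games with pairwise payoffs. Our main result holds for every device with a fixed number $b$ of spins per player, whatever its many-body interactions. Finding $\varepsilon$-equilibrium responses in two-action games on the complete network is PPAD-hard, under randomized reductions, for $\varepsilon=1/N$. Assuming the PCP-for-PPAD conjecture, it is hard already for $\varepsilon=(2b)^{-C}$, with $C$ an absolute constant. The latter bound is tight up to the exponent. On complete or bounded-degree networks, $\mathrm{poly}(1/\varepsilon)$ independent snapshots of a zero-field Ising ferromagnet at a suitable temperature serve all two-action games. The responses are read off from the trajectory of a best-response update strategy, whose number of rounds does not grow with $N$. Finally, under the same conjecture, the Ising device on the complete network works only in a window of temperatures: the problem is hard when the device is too hot and also when it is too cold.

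**Keywords:** asymmetric games, response strategies, Ising model, games on networks, computational complexity.

## I. Introduction

Correlations can make equilibrium much easier to find. Computing an approximate Nash equilibrium of a network of $2\times2$ games is PPAD-hard [1], meaning that it is as hard as computing general Brouwer fixed points. A correlated equilibrium [2] of the same network can be computed in polynomial time [3], and its payoffs can be reproduced by a Markov random field with local interactions [4]. These positive results, however, use a device that is designed for the particular payoffs.

Correia and Stoof [5] took the device as given. It may start out of equilibrium, and the players choose *response strategies* that renormalize it into a correlated equilibrium. Correia, Leestmaker, Stoof and Broere [6] analyzed such responses for the Battle of the Sexes with two and three players, describing the devices by Ising models. They suggested that network-independent Ising parameters might replace expensive calculations on large networks. They also left open how these correlations correspond to the update strategies used in simulations. A different Ising mapping of the same game is studied in [7].

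We address these questions for arbitrary asymmetric games with pairwise payoffs. Equilibrium responses always exist, since the players can ignore their signals and play a Nash equilibrium. The issue is whether a device that knows nothing about the payoffs makes them easier to *find*. We prove three results.

1. **No small device does.** Assuming the PCP-for-PPAD conjecture, accuracy $\varepsilon$ is PPAD-hard on the complete network for every device with at most $\frac12\varepsilon^{-1/C}$ spins per player. For any fixed number of spins, accuracy $1/N$ is hard without this assumption. Both reductions are randomized (Theorem 1).
2. **Polynomially many Ising snapshots do**, on complete or bounded-degree networks. Here the correspondence with update strategies is explicit. Each player decodes a time from her spins and repeats the action that she took at that time (Theorem 2).
3. **The noise is essential.** Under the same conjecture, the Ising device on the complete network fails both at high temperature and too close to zero temperature (Theorem 3).

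Three lines of work are closest to ours. Forges [8] studied universal mechanisms that implement all correlated equilibria, without bounding their size. Dagan *et al.* [9] and Peng and Rubinstein [10] learn correlated equilibria on nested blocks of time. Their analysis can be read as producing equilibrium responses to a purpose-built hierarchical device. We borrow that idea for Theorem 2, where the new point is that the independent thermal errors of an Ising model already contain such a hierarchy.

Anagnostides *et al.* [11] used several scales and an entropy argument to prove hardness of correlated equilibria in concave games. Their accuracy is inverse polynomial in the support bound, which here would correspond to an accuracy exponentially small in $b$. Theorem 1 needs only an accuracy polynomially small in $b$. It also concerns games whose correlated equilibria are easy to compute.

Section II fixes the definitions. Sections III, IV and V treat the three results in turn, and Secs. VI and VII discuss their scope. Appendix A constructs the games used in the reductions.

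## II. Network games and correlation devices

We first recall the uncorrelated problem from which our reductions start, and then add a device.

### A. Games without correlations

In a *network game*, each player $i$ chooses one of $m$ actions $\mu_i$ and receives

$$u_i(\mu)=\sum_{j\sim i}u_{ij}(\mu_i,\mu_j),\qquad \sum_{j\sim i}\max|u_{ij}|\le1 .$$

No relation between $u_{ij}$ and $u_{ji}$ is assumed. A player's *regret* is the most she can gain by changing her strategy.

A *base game* is a network game with $n$ players, actions $\{0,1\}$ and degrees at most three. Rubinstein [1] proved that, for some positive constant, it is PPAD-hard to find mixed strategies of a base game with all regrets below that constant. The *$\delta$-weak Nash problem* asks only that the average regret be at most $\delta$.

**Hypothesis PCP.** *For some constant $\delta>0$, the $\delta$-weak Nash problem is PPAD-hard.*

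This follows from the PCP-for-PPAD conjecture of Babichenko, Papadimitriou and Rubinstein, by the reduction in Theorem 2 of [12] and Markov's inequality. A proof of the conjecture has been announced [13]. We keep it as an explicit hypothesis.

Write $\mathrm{cl}(u)=\min\{1,\max\{0,u\}\}$, and $|x|=n^{-1}\sum_v|x_v|$ for $x\in\mathbb R^n$. In a base game, let $x_v$ be the probability that player $v$ chooses 1. Let $D_v(x)\in[-2,2]$ be the slope of her payoff with respect to $x_v$, and put

$$F_v(x)=\mathrm{cl}\big(x_v+D_v(x)/2\big).$$

Then $F_v$ depends on at most four coordinates, and

$$|F(x)-F(x')|\le7|x-x'|,\qquad \text{regret of }v\le2\,|F_v(x)-x_v|. \tag{1}$$

The first bound holds because each neighbor enters $D_v/2$ with a coefficient of size at most 2. For the second, if $D_v\ge0$ the regret is $D_v(1-x_v)\le2\min\{D_v/2,\,1-x_v\}$. The case $D_v<0$ is symmetric.

### B. Correlated games and Ising devices

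A *device with $b$ spins per player* is any probability distribution of $\sigma=(\sigma_1,\dots,\sigma_N)$, with $\sigma_i\in\{\pm1\}^b$. Player $i$ sees only $\sigma_i$, and her *response strategy* assigns a mixed action to each value of it. The responses form an *$\varepsilon$-equilibrium* if, for every $i$,

$$\mathbb E\max_a\mathbb E\big[u_i(a,\mu_{-i})\,\big|\,\sigma_i\big]-\mathbb E\,u_i(\mu)\le\varepsilon .$$

The distribution of $\mu$, which is the renormalized device, is then an $\varepsilon$-correlated equilibrium. For $b=1$, $m=2$ and $\varepsilon=0$ we recover the correlated game of [5, 6].

An *Ising device* draws $b$ independent snapshots of a zero-field Ising ferromagnet and shows each player her own spin in each. We write $\lambda_{ij}$ for the probability that spins $i$ and $j$ differ in one snapshot.

A *family of devices* contains one device for each $N$, chosen before the payoffs. Only the two-player marginals affect the regrets. We assume that these are rational and computable in time polynomial in $N$.

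## III. Response strategies for arbitrary devices

This section shows that a small device cannot remove the difficulty of the uncorrelated game.

**Theorem 1.** *There is an absolute constant $C$ with the following properties. Fix $b\ge1$ and any family of devices with $b$ spins per player. Consider the problem of finding $\varepsilon$-equilibrium responses in two-action games on the complete network.*

*(a) For fixed $\delta\in(0,1/2]$ and $\varepsilon=(\delta/b)^C$, the $\delta$-weak Nash problem reduces to it in randomized polynomial time.*

*(b) Under Hypothesis PCP, it is PPAD-hard under randomized reductions for $\varepsilon=(2b)^{-C}$.*

*(c) Without any hypothesis, it is PPAD-hard under randomized reductions for $\varepsilon=1/N$.*

Part (b) follows from (a) after enlarging $C$. To prove the other parts, we use the players to solve equations about their own beliefs.

### A. Belief equations

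A *type* is a pair $S=(i,\sigma_i)$, where $i$ is uniform and independent of $\sigma$. Types of probability zero are discarded. Norms $\|\cdot\|_p$ refer to the distribution of $S$ or of $\sigma$, as appropriate. Define the adjoint Markov operators

$$(KX)(i,s)=\mathbb E[X(\sigma)\mid\sigma_i=s],\qquad (K^*f)(\sigma)=\frac1N\sum_if(i,\sigma_i),$$

and put $T=KK^*$ and $P=T^2$. Thus $Tf$ is a player's estimate of the population average of $f$. Viewing iterated estimates as a Markov chain is an idea of Samet [14].

Both $T$ and $P$ are self-adjoint, have spectrum in $[0,1]$, and are contractions in every $L^p$ norm. If $S'$ is one step of $P$ away from $S$, then, with information measured in bits,

$$I(S;S')\le I(S;\sigma)\le b,\qquad \operatorname{tr}P\le\operatorname{tr}K^*K\le2^b. \tag{2}$$

The first statement is the data-processing inequality. The second holds because $K^*K$ is an average of projections of rank at most $2^b$.

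A *belief system of order $\Lambda\ge2$* consists of $k$ equations

$$x_a=\mathrm{cl}\big(P\,\Psi_a(x)\big),\qquad a=1,\dots,k,$$

for unknown functions $x_a$ from types to $[0,1]$. Each $\Psi_a$ acts pointwise and is a sum of at most $\Lambda$ efficiently computable terms. Each term is a $\Lambda$-Lipschitz function of at most seven unknowns, with values in $[0,1]$. An *$\eta$-solution* satisfies every equation up to an error $\eta$ in $\|\cdot\|_1$.

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds. Given a belief system, $\eta\in(0,1)$ and $N\ge(2^bk\Lambda/\eta)^{C_1}$, one can draw a random two-action game on the complete network of $N$ players in polynomial time. For any device with $b$ spins per player, with probability at least $3/4$, every $(\eta/\Lambda)^{C_1}$-equilibrium of this game yields an $\eta$-solution in polynomial time.*

The proof is in Appendix A. Note that the required accuracy depends on neither $k$ nor $b$.

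### B. A tree of consensus problems

Suppose that every type holds a candidate $y\in[0,1]^n$. It is pulled strongly towards the candidates of the other types that it expects to meet, and weakly towards $F(y)$. The strong forces cancel in pairs, so the mean of $F(y)-y$ vanishes. If $y$ is nearly constant, it is therefore nearly a fixed point.

If $y$ is not nearly constant, we split the types according to a random coordinate of $y$ and start again within each part. Each useful split reveals information, and only about $b$ bits are available. After $R$ splits there are $2^R$ parts, and treating them separately would need exponential accuracy. We therefore give the parts random colors from a set of polynomial size.

Set

$$R=\lceil400b/\delta\rceil,\quad \kappa=\frac1{4R},\quad\alpha=R^{-5},\quad B=R^7,\quad\eta=\frac{\alpha^3}{20RB^2}.$$

Take a rooted tree of depth $R$. The edges leaving each node are labeled by all triples $(v,\theta,\chi)$, consisting of

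- a coordinate $v\in\{1,\dots,n\}$,
- a threshold $\theta\in\{0,\dots,B-1\}$,
- a recoloring $\chi:\{1,\dots,B\}\times\{0,1\}\to\{1,\dots,B\}$.

The threshold defines $\phi_1(y)=\mathrm{cl}(By-\theta)$ and $\phi_0=1-\phi_1$.

Each node of depth less than $R$ has unknowns $\pi_c,W_c,Y_{vc},x_v$, for all coordinates $v$ and colors $c\in\{1,\dots,B\}$. With the abbreviation

$$y_{vc}=\mathrm{cl}\left(\frac{Y_{vc}+\alpha F_v(x)}{W_c+\alpha}\right), \tag{3}$$

its equations are

$$\begin{aligned}
W_c&=P\big(\kappa\pi_c+(1-\kappa)W_c\big),\\
Y_{vc}&=P\big(\kappa\pi_cy_{vc}+(1-\kappa)Y_{vc}\big),\\
x_v&=\mathrm{cl}\Big(P\sum_c\pi_cy_{vc}\Big).
\end{aligned}\tag{4}$$

Clipping would have no effect in the first two lines. At the root, the equation for $\pi_c$ is $\pi_c=\mathbf 1\{c=1\}$. At the child reached through $(v,\theta,\chi)$ it is

$$\pi^{\rm child}_{c'}=\mathrm{cl}\Big(P\sum_{(c,s):\,\chi(c,s)=c'}\pi_c\,\phi_s(y_{vc})\Big). \tag{5}$$

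This is a belief system of order $O(B/\alpha)=O(R^{12})$. For fixed $b$ and $\delta$, its size is polynomial in $n$.

**Lemma 2.** *In every $\eta$-solution of this system, there are a node and a type $S$ for which $|F(x(S))-x(S)|\le\delta/2$.*

*Proof.* Fix the solution and follow a uniformly random path from the root. We write $\langle\cdot\rangle$ for the average over the path.

*Step 1: histories.* At depth $r$ we define a distribution $p^r(\omega|S)$ on histories $\omega\in\{0,1\}^r$, and a color $c(\omega)$. The empty history has color 1. If the path leaves depth $r$ through $(v,\theta,\chi)$, put

$$p^{r+1}(\omega s|\cdot)=P\big(p^r(\omega|\cdot)\,\phi_s(y_{v,c(\omega)})\big),\qquad c(\omega s)=\chi(c(\omega),s),$$

where $y$ belongs to the node at depth $r$.

Let $p_c$ be the total probability of the histories of color $c$. Since $\phi_0+\phi_1=1$, Eq. (5) increases $\sum_c\|\pi_c-p_c\|_1$ by at most $B\eta$ per level. At every depth $r<R$ we thus have

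$$\sum_c\|\pi_c-p_c\|_1\le RB\eta. \tag{6}$$

Let $\mathbb P_{r,t}$ describe the following experiment. Draw types $S,S'$ that are $t$ steps of $P$ apart, and then draw $\omega,\omega'$ independently from $p^r(\cdot|S)$ and $p^r(\cdot|S')$. Write $c,c'$ for their colors, $y_v=y_{vc}(S)$ and $y'_v=y_{vc'}(S')$. The experiment is symmetric under exchange of primed and unprimed variables. A plain $\mathbb E$ refers to $(S,\omega)$ alone, and $x$ means $x(S)$.

Given an edge $(v,\theta,\chi)$, let $s,s'$ be conditionally independent bits with means $\phi_1(y_v)$ and $\phi_1(y_v')$. We use two facts.

- Because $P$ is self-adjoint, the pair of histories under $\mathbb P_{r+1,t}$ has the law of $(\omega s,\omega's')$ under $\mathbb P_{r,t+2}$.
- For given values of $y_v$ and $y'_v$,

$$|y_v-y_v'|\le\frac1B\sum_\theta\mathbb P(s\ne s')\le|y_v-y_v'|+\frac1B. \tag{7}$$

To see (7), note that $\phi_1$ is increasing and that the average of $\phi_1(y)$ over $\theta$ is $y$. Moreover $\mathbb P(s\ne s')=|\phi_1(y_v)-\phi_1(y_v')|$ for all but at most one $\theta$.

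*Step 2: balance of forces.* Put $G=\sum_{t\ge1}\kappa(1-\kappa)^{t-1}P^t$, and let $\mathbb E_{r,G}$ be the corresponding mixture of the $\mathbb E_{r,t}$. By (4) and (6), both $\|W_c-Gp_c\|_1$ and $\|Y_{vc}-G(p_cy_{vc})\|_1$ are at most $\eta/\kappa+RB\eta\le5RB\eta$.

Expression (3) is $\alpha^{-1}$-Lipschitz in each of $W_c$ and $Y_{vc}$. When they are replaced by $Gp_c$ and $G(p_cy_{vc})$, the ratio lies in $[0,1]$ and needs no clipping. Multiplying by $Gp_c+\alpha\le2$ and summing over colors gives

$$\sum_c\big\|(Gp_c+\alpha)y_{vc}-G(p_cy_{vc})-\alpha F_v(x)\big\|_1\le\frac{20RB^2\eta}{\alpha}=\alpha^2 .$$

Take any $\psi(S,\omega)\in[-1,1]$. Multiply the function inside the $c$-th norm by $\sum_{c(\omega)=c}p^r(\omega|S)\psi(S,\omega)$, sum over $c$ and integrate. This yields

$$\Big|\,\mathbb E_{r,G}\big[\psi\,\mathbf 1\{c=c'\}(y_v-y_v')\big]+\alpha\,\mathbb E\big[\psi\,(y_v-F_v(x))\big]\Big|\le\alpha^2. \tag{8}$$

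Choose $\psi=y_v$. By symmetry and $y_v(F_v-y_v)\le1/4$, we get $\mathbb E_{r,G}[\mathbf 1\{c=c'\}(y_v-y_v')^2]\le\alpha$. Every $t\le2R+1$ has weight at least $\kappa/2$ in $G$. For these $t$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{r,t}\big[\mathbf 1\{c=c'\}|y_v-y_v'|\big]\le\sqrt{8R\alpha}\le3R^{-2}. \tag{9}$$

*Step 3: histories usually agree, and colors seldom collide.* The two facts of Step 1 and Eq. (9) show, for $t+2\le2R+1$, that

$$\langle\mathbb P_{r+1,t}(\omega\ne\omega')\rangle\le\langle\mathbb P_{r,t+2}(\omega\ne\omega')\rangle+4R^{-2}.$$

Iterating down to the root gives

$$\langle\mathbb P_{r,1}(\omega\ne\omega')\rangle\le4/R\qquad(r\le R). \tag{10}$$

Next suppose that two different histories $\omega s$ and $\omega's'$ have the same color. If $(c,s)=(c',s')$, then $\omega$ and $\omega'$ were already different histories of the same color. Otherwise $\chi$ has merged two different arguments. This has probability $1/B$, because $\chi$ is independent of these arguments. By induction, for all $t$,

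$$\langle\mathbb P_{r,t}(\omega\ne\omega',\ c=c')\rangle\le R/B. \tag{11}$$

*Step 4: the information runs out.* Under $\mathbb P_{R,1}$, data processing, Eq. (2) and Fano's inequality give

$$H(\omega)=I(\omega;\omega')+H(\omega|\omega')\le b+1+R\,\mathbb P_{R,1}(\omega\ne\omega').$$

By (10), the final history has average entropy at most $b+5$.

This entropy is the sum of the increments $H(s|\omega)$ over the depths $r<R$. At a given depth, put $\bar y_v(\omega)=\mathbb E[y_v|\omega]$. Let $(y_v'',s'')$ be a copy of $(y_v,s)$ that is conditionally independent of it given $\omega$. The binary entropy of $q$ is at least $4q(1-q)$, so $H(s|\omega)\ge2\,\mathbb P(s\ne s'')$. By the lower bound in (7), its average over $\theta$ is at least

$$2\,\mathbb E|y_v-y_v''|\ge2\,\mathbb E|y_v-\bar y_v| .$$

From now on, $\langle\cdot\rangle$ also averages over a uniform depth $r\in\{0,\dots,R-1\}$. The coordinate $v$ of the next edge is uniform. Hence, for the vectors $y$ and $\bar y$,

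$$\langle\mathbb E|y-\bar y|\rangle\le\frac{b+5}{2R}\le\frac{3b}R. \tag{12}$$

*Step 5: a fixed point.* In (8), take $\psi$ to be the sign of $\bar y_v-\mathbb E[F_v(x)|\omega]$. This depends only on $\omega$, so the pairs with $\omega=\omega'$ cancel by symmetry. The other pairs are bounded by (11), and we obtain

$$\big\langle\mathbb E\big|\bar y-\mathbb E[F(x)|\omega]\big|\big\rangle\le\alpha+\frac R{B\alpha}\le\frac2R. \tag{13}$$

By (4) and (6), $x_v$ is within $1/R$ of $\mathbb E_{r,1}[y_v'|S,\omega]$ in $L^1$. Equations (9) and (10) then give $\langle\mathbb E|x-y|\rangle\le8/R$. Together with (12), this gives $\langle\mathbb E|x-\bar y|\rangle\le11b/R$.

Finally, apply the triangle inequality along the points $x$, $\bar y$, $\mathbb E[F(x)|\omega]$, $F(\bar y)$, $F(x)$. Using (1) and (13),

$$\langle\mathbb E|x-F(x)|\rangle\le15\,\langle\mathbb E|x-\bar y|\rangle+\frac2R\le\frac{167b}R\le\frac\delta2 .$$

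Some node and type do at least as well as this average. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 to this system. Both $\Lambda$ and $1/\eta$ are bounded by fixed powers of $R$, so accuracy $(\delta/b)^C$ suffices. From the equilibrium responses, compute the $\eta$-solution and test $x(S)$ for all of the polynomially many nodes and types. By Lemma 2 and Eq. (1), one of these profiles has average regret at most $\delta$. ∎

### C. Gaps in the spectrum

If the spectrum of $P$ has a wide gap near 1, no splitting is needed.

**Lemma 3.** *Let $0<\alpha\le\delta^2\le1/4$, and suppose that $1-P$ has no eigenvalue in $(\alpha\delta^2,\alpha/\delta^2)$. Then every $(\alpha\delta)^2$-solution of*

$$x_v=P\big((1-\alpha)x_v+\alpha F_v(x)\big),\qquad v=1,\dots,n, \tag{14}$$

*satisfies $\|F_v(x)-x_v\|_2=O(\delta)$ for all $v$.*

*Proof.* Put $g_v=F_v(x)-x_v$. Then $(1-P)x_v=\alpha Pg_v+e_v$, where $\|e_v\|_2\le\alpha\delta$ because $|e_v|\le1$. The quadratic form

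$$\mathcal E(f)=\mathbb E[f\,(1-P)f]=\tfrac12\mathbb E\big(f(S)-f(S')\big)^2$$

therefore satisfies $\mathcal E(x_v)\le2\alpha$. Since $g_v$ is an $O(1)$-Lipschitz function of four coordinates, $\mathcal E(g_v)=O(\alpha)$.

Let $\Pi$ project onto the eigenvalues of $1-P$ in $[0,\alpha\delta^2]$. The gap gives $\|(1-\Pi)g_v\|_2^2\le(\delta^2/\alpha)\,\mathcal E(g_v)=O(\delta^2)$. Applying $\Pi$ to the equation gives $\|\Pi Pg_v\|_2\le\delta^2+\delta$. As $P\ge1/2$ on the range of $\Pi$, also $\|\Pi g_v\|_2=O(\delta)$. ∎

*Proof of Theorem 1(c).* We use several scales at once, as in [11]. Let $\delta$ be a small constant multiple of $1/n$. Take one copy of (14) for each $\alpha=\delta^{4j}$, with $1\le j\le2^{b+1}+1$. The corresponding intervals are disjoint and lie in $(0,1/2)$. By (2), $1-P$ has at most $2^{b+1}$ eigenvalues there, so Lemma 3 applies to some copy.

For this copy, some type has $\sum_v|F_v(x)-x_v|=O(n\delta)$. By (1), all its regrets are below the constant of [1]. The accuracy required by Lemma 1 is inverse polynomial in $n$, and we choose $N$ larger than its inverse. ∎

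## IV. Update strategies as responses to an Ising device

We turn to the positive result. The players first run an update strategy for a fixed number of rounds. The device then tells each of them, with some noise, which round to repeat.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/(50\sqrt m)$. On any network, take an Ising device with*

$$0<\lambda_0\le\lambda_{ij}\le\gamma^4/8\quad\text{on every link},\qquad b\ge\frac{2\ln(1/\gamma)}{\lambda_0}.$$

*There is a payoff-independent map $\sigma_i\mapsto t_i\in\{0,\dots,2^d-1\}$, with $d=O(\gamma^{-1}\log(1/\lambda_0))$, that has the following property. For any $m$-action game on the network, let $\mu_i(t)$ be the trajectory of the update strategy (17). Then the responses $\sigma_i\mapsto\mu_i(t_i)$ form an $\varepsilon$-equilibrium.*

### A. Reading a clock from the spins

Put $w_0=0$, $w_1=\lceil3\gamma^{-3}\rceil$ and $w_{h+1}=\lceil(1+\gamma)w_h\rceil$ for $h\ge1$. Let $d$ be the first index with $w_d\ge\ln(1/\gamma)/(2\lambda_0)$. Then $d\ge2$, and $w_{h+1}/w_h\le1+2\gamma$ for $h\ge1$. Hence $2w_d\le b$, and $d$ has the stated size.

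Identify spins with elements of $\mathbb F_2$. The *level* of $\xi\in\mathbb F_2^d$ is the position of its last nonzero entry, and is 0 for $\xi=0$. We claim that some $d\times b$ matrix $A$ over $\mathbb F_2$ satisfies

$$\big|\mathrm{wt}(A^{\mathsf T}\xi)-w_h\big|\le\gamma w_h\quad\text{for all }\xi\text{ of level }h, \tag{15}$$

where $\mathrm{wt}$ counts nonzero entries.

To see this, choose the rows independently, with row $h$ uniform on its first $2w_h$ entries and zero elsewhere. For $\xi$ of level $h\ge1$, the vector $A^{\mathsf T}\xi$ has the same distribution as row $h$. We have $w_h\ge w_1\gamma h$, so by Hoeffding's inequality (15) fails for this $\xi$ with probability at most $2e^{-\gamma^2w_h}\le2e^{-3h}$. The total failure probability is at most $\sum_{h\ge1}2^he^{-3h}<1/2$.

Fix such an $A$, which has full row rank by (15). Read $t_i=A\sigma_i$ as a binary integer, most significant digit first. It is uniformly distributed. A *block of level $h$* is an interval of times that share their first $h$ digits. Let $E_h$ average a function of time over these blocks.

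Consider a link $ij$ and put $\rho=1-2\lambda_{ij}$. By spin-flip symmetry, $\sigma_j$ is obtained from $\sigma_i$ by independent flips of probability $\lambda_{ij}$. Therefore

$$\mathbb E[f(t_j)\mid\sigma_i]=(T_{ij}f)(t_i),$$

where $T_{ij}$ multiplies the character $(-1)^{\xi\cdot t}$ by $\rho^{\mathrm{wt}(A^{\mathsf T}\xi)}$. In particular, the full signal $\sigma_i$ says no more about $t_j$ than $t_i$ does.

Define $q_h=\rho^{w_h}-\rho^{w_{h+1}}$ for $0\le h<d$, and $q_d=\rho^{w_d}$. The operator $\sum_hq_hE_h$ multiplies a character of level $h$ by $\rho^{w_h}$. Differentiation in $\ln w$ shows that $|\rho^w-\rho^{w'}|\le|\ln(w/w')|/e$ for $w,w'>0$. Consequently, in the $L^2$ operator norm,

$$\Big\|T_{ij}-\sum_hq_hE_h\Big\|\le\gamma,\qquad0\le q_h\le\gamma. \tag{16}$$

For the two end weights we used $q_0\le2\lambda_{ij}w_1\le\gamma$ and $q_d\le e^{-2\lambda_0w_d}\le\gamma$.

### B. Replacing the future by the past

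The operator $E_h$ involves future rounds, so an update strategy cannot use it. Let $L_h$ delay a function by one block of level $h$, filling the first block with zeros. Then $L_hE_hf(t)$ is the average of $f$ over the *preceding* block, and involves only earlier rounds.

For a single $h$, this replacement can cause a large error. The errors at different levels are, however, almost orthogonal. The next lemma is an instance of the known fact that a large self-adjoint matrix can be close to a nilpotent one; compare Kahan [15].

**Lemma 4.** *If $0\le q_h\le\gamma$ for all $h$, then $\big\|\sum_hq_h(1-L_h)E_h\big\|\le24\gamma$.*

*Proof.* Decompose $f=\sum_jf_j$ orthogonally, with $f_0=E_0f$ and $f_j=(E_j-E_{j-1})f$, and likewise $g$. The function $(1-L_h)E_hf$ is constant on blocks of level $h$, so

$$\big((1-L_h)E_hf,\,g\big)=\sum_{j,k\le h}\big((1-L_h)f_j,\,g_k\big).$$

Fix $h$. Let $U_j$ be the union of those level-$h$ blocks that come first within their level-$j$ block. Since $f_j$ is constant on level-$j$ blocks, $(1-L_h)f_j$ vanishes outside $U_j$ and has norm at most $2\cdot2^{-(h-j)/2}\|f_j\|_2$.

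If $j\le k$, then $U_j\subseteq U_k$, and the restriction of $g_k$ to $U_k$ has norm $2^{-(h-k)/2}\|g_k\|_2$. Thus

$$\big|\big((1-L_h)f_j,g_k\big)\big|\le2\cdot2^{-(h-j)/2}\|f_j\|_2\cdot2^{-(h-k)/2}\|g_k\|_2 .$$

For $j>k$ the same bound follows by passing to the adjoint, with last blocks in place of first blocks.

Now multiply by $q_h$ and sum over $h,j,k$. The Cauchy–Schwarz inequality and Young's convolution inequality bound the result by $2\gamma(1-2^{-1/2})^{-2}\|f\|_2\|g\|_2\le24\gamma\|f\|_2\|g\|_2$. ∎

### C. Equilibrium responses

Give each link the memory operator $M_{ij}=\sum_hq_hL_hE_h$, with the weights belonging to $\lambda_{ij}$. In rounds $t=0,1,\dots,2^d-1$, each player best responds to her memory of her neighbors:

$$\mu_i(t)\in\arg\max_a\sum_{j\sim i}(M_{ij}f_{ij}^a)(t),\qquad f^a_{ij}(t')=u_{ij}\big(a,\mu_j(t')\big). \tag{17}$$

Ties are broken in any fixed way. A player needs only her own payoffs, the weights on her own links and the past actions of her neighbors.

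*Proof of Theorem 2.* Given $\sigma_i$, the expected payoff of action $a$ is $\sum_j(T_{ij}f^a_{ij})(t_i)$. Let $e^a(t_i)$ be its difference from the quantity maximized in (17). By (16) and Lemma 4, $\|T_{ij}-M_{ij}\|\le25\gamma$. The normalization of the payoffs then gives $\|e^a\|_2\le25\gamma$. The regret of player $i$ is at most

$$2\,\mathbb E\max_a|e^a|\le50\gamma\sqrt m=\varepsilon. \qquad∎$$

Two choices of device are of particular interest.

*Bounded degree.* Let the Ising model live on the network of the game, with degrees at most $\Delta$ and uniform coupling $J=\frac12\ln(8/\gamma^4)$. Then

$$(1+e^{2J\Delta})^{-1}\le\lambda_{ij}\le(1+e^{2J})^{-1}.$$

The lower bound follows by conditioning on all spins but one. The upper bound is the value for an isolated link, and by Griffiths' inequality further ferromagnetic couplings only increase the correlation [16]. For fixed $m$, therefore, $b=(2/\varepsilon)^{O(\Delta)}$ snapshots suffice. The parameters $J$, $b$ and $d$ depend on the network only through $\Delta$.

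*Homogeneous device.* Couple all pairs of spins equally, so that all $\lambda_{ij}$ have a common value $\lambda$. With $\lambda=\gamma^4/8$ and fixed $m$, we need only $b=O(\varepsilon^{-4}\log(2/\varepsilon))$ snapshots, whatever the degrees in the game.

## V. Dependence on the temperature

We now examine the homogeneous device more closely. As the coupling grows from zero to infinity, $\lambda$ falls from $1/2$ to $0$, so $\lambda$ serves as a temperature. At one end the signals are independent coins, and at the other they are public.

**Theorem 3.** *There are constants $c,C,\varepsilon_0>0$ such that the following holds for fixed $\varepsilon\le\varepsilon_0$, $b\ge1$ and rational $\lambda\in[0,1/2]$. Consider finding $\varepsilon$-equilibrium responses to the homogeneous Ising device in two-action games on the complete network.*

*(a) The problem is solvable in polynomial time if $C\ln(1/\varepsilon)/b\le\lambda\le c\,\varepsilon^4$.*

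*(b) Under Hypothesis PCP, it is PPAD-hard under randomized reductions if $\lambda\ge\varepsilon^c$ or $\lambda\le c\ln(1/\varepsilon)/b$.*

Thus the cold edge of the window is located up to a constant factor, and the hot edge up to a power.

*Proof.* Part (a) is Theorem 2. For (b), let $\delta$ be a sufficiently small constant and put $\rho=1-2\lambda$. Let $\Pi$ average a function $f(i,s)$ over $i$. Directly from its definition, $T$ commutes with $\Pi$. For $0\le k\le b$, its eigenvalues are

$$\frac1N+\Big(1-\frac1N\Big)\rho^k\ \text{ on the range of }\Pi,\qquad\frac{1-\rho^k}N\ \text{ on its kernel}. \tag{18}$$

*High temperature.* By (18), $1-P$ has no eigenvalue in $(0,\lambda)$. Use Lemma 3 with $\alpha=\delta^2\lambda$, together with Lemma 1 and Eq. (1). At accuracy $(\delta\lambda)^{O(1)}$, equilibrium responses yield a profile of the base game with average regret $O(\delta)$. If $\lambda\ge\varepsilon^c$, and $c$ and $\varepsilon_0$ are small, then $\varepsilon$ is below this accuracy.

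*Low temperature.* By the first case we may assume $\lambda\le1/4$. Then $\rho^b\ge e^{-4\lambda b}\ge\varepsilon^{4c}$. Put $\Gamma=(\delta\rho^b)^{-2}$ and $\eta=\delta/\Gamma$, and take $N\ge1/\eta$. Consider the belief system of order $O(\Gamma)$ with unknowns $z_v$ and equations

$$z_v=P\,\frac{1+g_v}2,\qquad\text{where } x_v=\mathrm{cl}\big(\Gamma(2z_v-1)\big),\quad g_v=F_v(x)-x_v .$$

If $2z_v-1\le0$, then $x_v=0$ and $g_v\ge0$. If $2z_v-1\ge1/\Gamma$, then $x_v=1$ and $g_v\le0$. Since also $|g_v|\le1$, we have $g_v(2z_v-1)\le1/\Gamma$ everywhere. In an $\eta$-solution, Eq. (18) therefore gives

$$\rho^{2b}\|\Pi g_v\|_2^2\le\mathbb E[g_v\,Pg_v]\le\Gamma^{-1}+2\eta,$$

so $\|\Pi g_v\|_2=O(\delta)$.

Equation (18) also gives $\|z_v-\Pi z_v\|_1\le2\eta+1/N\le3\eta$. Now $g_v$ is an $O(\Gamma)$-Lipschitz function of four of the $z$'s. It is hence within $O(\Gamma\eta)=O(\delta)$, in $L^1$, of a function that does not depend on $i$. It follows that $\|g_v-\Pi g_v\|_1=O(\delta)$, and so $\|g_v\|_1=O(\delta)$.

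Again some type gives a profile with average regret $O(\delta)$. Lemma 1 requires accuracy $(\delta\rho^b)^{O(1)}$, which exceeds $\varepsilon$ when $c$ and $\varepsilon_0$ are small. ∎

## VI. Discussion

The exponents in our bounds do not match. The upper bound improves if the clock is supplied directly, in the spirit of [9, 10]. Draw a uniform time with $d$ digits. Let each player keep an independent, uniformly chosen number of its leading digits, and redraw the others for her. The operator between two players is then $\big((d+1)^{-1}\sum_hE_h\big)^2$, which has weights $q_h\le2/(d+1)$. By Lemma 4, $O(1/\varepsilon)$ spins suffice for two-action games. We do not know whether that many are necessary.

Our notion of equilibrium bounds the regret of every player, averaged over her signal. It allows larger regret at rare signals. The update strategy takes $2^d$ rounds, which is independent of the size of the network but exponential in $1/\varepsilon$.

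The hard games are general asymmetric games on the complete network, where the device cannot anticipate which role a player will have. Lower bounds for a sparse network known to the device remain open. The hardness results do not concern the Battle of the Sexes itself, in which unanimous play is always an equilibrium. Theorem 2 does apply to that game, for any distribution of preferences, but it makes no claim about the payoffs of the resulting equilibrium.

## VII. Conclusion

A mediator who knows the payoffs of a two-action network game needs only one spin per player to produce an equilibrium efficiently. For a device fixed in advance, and assuming Hypothesis PCP, avoiding PPAD-hardness on the complete network takes $(1/\varepsilon)^{\Theta(1)}$ spins per player. No choice of many-body interactions evades this bound.

Polynomially many snapshots of a zero-field Ising ferromagnet reach this polynomial regime, provided that the temperature is low but not too low. Their thermal errors spread each player's uncertainty over many time scales. The trajectory of a local best-response update strategy then becomes an $\varepsilon$-equilibrium response to the device.

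## Appendix A: From belief equations to games

Here we prove Lemma 1. Throughout, "poly" denotes a polynomial of absolute degree.

### 1. Reduction to linear equations with clipping

A *ramp* is a function $u\mapsto\mathrm{cl}(\nu\cdot u+\nu_0)$. A Lipschitz function from $[0,1]^7$ to $[0,1]$ can be uniformly approximated by a linear combination of ramps. The number of ramps and all coefficients are polynomial in the Lipschitz constant and the inverse error.

To see this, we follow the Fourier approach of [17]. Extend the function evenly, with period 2 in each variable, and take a Fejér mean of polynomial order. This is a combination of polynomially many functions $\cos(\pi\xi\cdot u)$, with coefficients of size at most 1. Interpolate each cosine piecewise linearly in the scalar $\xi\cdot u$. The interpolant is a combination of ramps. Rational approximations of the coefficients are found by numerical integration.

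Apply this to each term of $\Psi_a(\mathrm{cl}(\Lambda u))$, with clipping taken coordinatewise. We obtain affine forms $\ell_{aj}$ and numbers $\beta_{aj}$ such that

$$\Big|\Psi_a(\mathrm{cl}(\Lambda u))-\sum_j\beta_{aj}\,\mathrm{cl}(\ell_{aj}(u))\Big|\le\eta/2\qquad\text{on }[0,1]^k .$$

Introduce $[0,1]$-valued unknowns $z_a,z_{aj}$ with equations

$$z_{aj}=\mathrm{cl}\big(T\ell_{aj}(z_1,\dots,z_k)\big),\qquad z_a=\mathrm{cl}\Big(T\,\Lambda^{-1}\sum_j\beta_{aj}z_{aj}\Big).$$

Suppose that they hold up to $\eta_1$ in $L^1$, and put $x_a=\mathrm{cl}(\Lambda Tz_a)$. The operator $T$ commutes with affine forms, so $\sum_j\beta_{aj}z_{aj}$ is within $\eta/2+\eta_1\sum_j|\beta_{aj}|$ of $\Psi_a(x)$. Since $0\le\Psi_a\le\Lambda$, the function $T\Psi_a(x)/\Lambda$ is unchanged by clipping. Therefore

$$\big\|x_a-\mathrm{cl}(P\Psi_a(x))\big\|_1\le\frac\eta2+\eta_1\Big(\Lambda+\sum_j|\beta_{aj}|\Big)\le\eta$$

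for a suitable $\eta_1=1/\mathrm{poly}(\Lambda/\eta)$.

After renumbering, it remains to obtain an $\eta_1$-solution of

$$z_a=\mathrm{cl}\big(T\ell_a(z)\big),\qquad a=1,\dots,k'. \tag{A1}$$

Here $k'\le k\,\mathrm{poly}(\Lambda/\eta)$. The absolute values of the coefficients of each $\ell_a$, including its constant term, sum to at most $L=\mathrm{poly}(\Lambda/\eta)$.

### 2. The game

Let $Q=\lceil4L/\eta_1\rceil$. Give each player an independent uniform *role* $(a,\theta)$, with $1\le a\le k'$ and $1\le\theta\le Q$. Each role has probability $q=1/(k'Q)$. For actions $\mu_j\in\{0,1\}$, define

$$\hat Z_a=\frac{k'}N\sum_{j\text{ with a role }(a,\cdot)}\mu_j .$$

A player $i$ with role $(a,\theta)$ receives

$$u_i=\frac{\mu_i}{2L+1}\Big(\ell_a(\hat Z)-\frac{\theta-1/2}Q\Big),$$

where her own term is omitted from $\hat Z$. These payoffs are pairwise, once the constant part is assigned to any one link. They are normalized whenever each role has at most $2qN$ players. Otherwise the construction reports failure.

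### 3. Every role is a representative sample

Put $\varphi_\theta(u)=\mathrm{cl}(Qu-\theta+1)$ for $0\le\theta\le Q+1$. For a given role and a function $f$ from types to $[0,1]$, define

$$\Phi(f)=\Big\|\frac1{qN}\sum_{i\text{ with this role}}f(i,\sigma_i)-K^*f\Big\|_1 .$$

We claim that, with probability at least $3/4$,

$$\Phi\big(\varphi_\theta(KX)\big)\le1/Q\quad\text{for all roles, all }\theta\text{ and all }X\text{ with }\|X\|_2\le2L. \tag{A2}$$

Uniformity in $X$ is needed because the responses may depend on the roles. The case $X=0$, $\theta=0$ also gives the required bound on the size of each role.

For fixed $f$, a variance computation gives $\mathbb E\,\Phi(f)\le(qN)^{-1/2}$. Changing the role of one player changes $\Phi(f)$ by at most $1/(qN)$. If $qN\ge16Q^2$, the bounded-differences inequality gives

$$\mathbb P\big(\Phi(f)>1/(2Q)\big)\le\exp\big(-q^2N/(8Q^2)\big).$$

We also have $|\Phi(f)-\Phi(f')|\le\|f-f'\|_2/q$, and $\varphi_\theta$ is $Q$-Lipschitz. So it suffices to control an $L^2$ net of $\{KX:\|X\|_2\le2L\}$ with mesh $\tau=q/(2Q^2)$.

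By (2), at most $2^b(4L/\tau)^2$ singular values of $K$ exceed $\tau/(4L)$. Discarding the others changes $KX$ by at most $\tau/2$. The volume bound in the remaining dimensions gives a net of size $\exp(2^b\,\mathrm{poly}(L/\tau))$. A union bound now proves (A2) for $N\ge2^b\,\mathrm{poly}(k'QL)$.

### 4. Reading off the solution

Assume (A2) and take any $\varepsilon$-equilibrium. Let $r_i(\sigma_i)$ be the probability that player $i$ chooses 1. Define

$$Z_a=\mathbb E[\hat Z_a|\sigma],\qquad g_a=K\ell_a(Z),\qquad z_a=\mathrm{cl}(g_a).$$

For a player with role $(a,\theta)$, the slope of the payoff given her signal is

$$\frac1{2L+1}\Big(g_a-\frac{\theta-1/2}Q\Big),$$

except for her omitted term. That term changes the bracket by at most $Lk'/N\le1/(4Q)$.

If $\varphi_{\theta+1}(g_a)>0$, then $g_a>\theta/Q$ and the slope is at least $1/(4Q(2L+1))$. If $\varphi_{\theta-1}(g_a)<1$, then $g_a<(\theta-1)/Q$ and the slope is at most the negative of this number. Hence

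$$\varphi_{\theta+1}(g_a)-e_i\le r_i\le\varphi_{\theta-1}(g_a)+e_i,$$

where $e_i$ is $4Q(2L+1)$ times her regret given $\sigma_i$. In particular, $\mathbb E\,e_i\le4Q(2L+1)\varepsilon$.

Sum these inequalities over each role with weight $1/(qN)$, and average over $\theta$. We may use (A2) with $X=\ell_a(Z)$, since $|X|\le2L$. We also use the identity $Q^{-1}\sum_{\theta=1}^Q\varphi_{\theta\pm1}(u)=\mathrm{cl}(u\mp1/Q)$. The result is

$$\|Z_a-K^*z_a\|_1\le\frac3Q+8Q(2L+1)\varepsilon\le\frac4Q,$$

provided that $\varepsilon\le1/(8Q^2(2L+1))$. This accuracy is $1/\mathrm{poly}(\Lambda/\eta)$, independently of $k$ and $b$. Finally,

$$\big\|z_a-\mathrm{cl}(T\ell_a(z))\big\|_1\le\big\|\ell_a(Z)-\ell_a(K^*z)\big\|_1\le\frac{4L}Q\le\eta_1,$$

so $z$ is an $\eta_1$-solution of (A1). The functions $g_a$ and the matrix $T$ are computed in polynomial time from the responses and the two-player marginals. This proves Lemma 1. ∎
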